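# Mixture of Many Zero-Compute Experts: Exact High-Rate Asymptotics with Optimized Region Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixture-of-experts (MoE) regression with $m$ constant experts and $d$-dimensional inputs, optimizing both the sizes and the shapes of the routing regions. For a linear top-1 router and a twice continuously differentiable regression function, we prove that the excess approximation error, multiplied by $m^{4/(d+1)}$, converges. The limit is given by an integral of the curvature of the level sets, which also determines the optimal density of experts. This holds for every such function of two variables, and in every dimension when the level sets have no saddles. Under a condition on the region diameters, the formula extends to all twice continuously differentiable functions and to arbitrary convex regions. We show that saddles make some such condition necessary. The shape constants in the formula are bounded above and below independently of the dimension, and are determined to within 12% in the plane. The optimal error can also be attained by a router learned from noisy data.

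**Keywords:** Mixture of experts, high-rate quantization theory, approximation error, convex partitions, top-1 routing.

## 1. Introduction

A 1-sparse mixture of experts (MoE) sends each input to a single expert. The usual router computes one affine score per expert and selects the largest (Fedus et al., 2022). When the experts are constants, all of the model's expressive power lies in the geometry of its routing regions.

Dar (2025) analyzed such zero-compute experts using high-rate quantization theory. Let $\beta$ be the regression function, $p$ the input density on $[0,1]^d$, and $\sigma_\epsilon^2$ the noise variance. The main multidimensional result of that work minimizes an asymptotic upper bound on the test error over the density of the regions. The minimum is

$$
\sigma_\epsilon^2+\frac{d\,\mu_d}{m^{2/d}}\left(\int \big(p\,\|\nabla\beta\|^2\big)^{\frac{d}{d+2}}\right)^{\frac{d+2}{d}}, \tag{1}
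$$

where $\mu_d$ is an assumed common normalized moment of inertia of the regions. The optimization of the region shapes is left open there.

Shapes are known to affect even the order of the error. Thin slabs that follow the level sets of $\beta$ give an excess error of $O(m^{-4/(d+1)})$ (Davydov, 2012; Davydov et al., 2020). These order estimates do not say whether a leading coefficient exists, how it depends on $\beta$, or where the experts should be placed. We address these questions, with the following contributions.

1. **The exact error and the optimal density** (Theorem 1). Let $K(x)$ be the Gauss curvature of the level set of $\beta$ through $x$. If $d=2$, or more generally if the level sets have no saddles, the approximation error with a linear top-1 router is
$$
\sigma_\epsilon^2+\frac{\kappa^{\sf lin}_{d,0}}{m^{4/(d+1)}}\left(\int\Big(p\,\|\nabla\beta\|^2\,|K|^{\frac{2}{d+1}}\Big)^{\frac{d+1}{d+5}}\right)^{\frac{d+5}{d+1}}+o\big(m^{-4/(d+1)}\big). \tag{2}
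$$
The constant $\kappa^{\sf lin}_{d,0}$ depends only on $d$. Nothing is assumed about the shapes, sizes or density of the regions. Under a diameter condition, we obtain the exact error for every $\beta\in C^2$, both for linear routers and for arbitrary convex regions.

2. **Bounds on the shape constants** (Theorem 2). In the absence of saddles, the best single region is a paraboloid cap, which takes the role of the ball in vector quantization. All the shape constants lie between two positive absolute constants, and the planar ones lie between $0.0294$ and $0.0329$.

3. **The scope of the formula** (Theorem 3). We characterize the $C^2$ functions for which convex regions achieve an excess error of $o(m^{-4/(d+1)})$. We also show that, with saddles and unrestricted diameters, the formula can be wrong by an arbitrarily large factor.

4. **Learning** (Corollary 4). The error (2) can be attained from $n$ noisy examples when $m\to\infty$ and $m=o(n^{(d+1)/(d+4)})$.

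## 2. Related Work

### 2.1 Theory for Mixture of Experts

Mendes and Jiang (2011) give approximation rates for mixtures of polynomial experts, and He et al. (2026) prove oracle inequalities for top-$K$ routing. Our model and our question come from Dar (2025). The multidimensional analysis there assumes bounded normalized moments of inertia, which excludes the increasingly flat regions used here.

### 2.2 Piecewise-Constant Approximation on Convex Regions

The closest earlier results concern the order of approximation. The $L_p$ error $O(m^{-2/(d+1)})$ was obtained by Kochurov (1995) for $d=2$ and by Davydov (2012) for general $d$. Davydov et al. (2020) extended it to larger Sobolev classes. This order cannot be improved when the Hessian is definite at some point; see the account in the last paper. Theorem 3(a) replaces that sufficient condition with a necessary and sufficient one. Where the curvature vanishes, our upper bound adapts Davydov's slab construction.

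Sharp constants are known for other families of cells, such as axis-parallel boxes (Cohen and Mirebeau, 2009; Babenko et al., 2011). The lower bounds in those works use a diameter condition analogous to ours. An optimal box tiles space, so it suffices there to optimize one cell. Our optimal single region does not tile, so we must compare entire segmentations. We are not aware of an earlier sharp asymptotic formula for constants on convex regions or on the regions of a linear router.

### 2.3 High-Rate Quantization and Approximation by Polytopes

Following Zador (1982), we define a constant by a model problem on a cube and bound it by a single-cell inequality and by random coding. See also Gersho (1979) and Graf and Luschgy (2000). Our use of limiting measures is in the spirit of Bouchitté et al. (2002).

Curvature integrals and local paraboloid models are familiar from the approximation of a convex body by polytopes (Gruber, 1993; Böröczky, 2000). That problem concerns one hypersurface, whereas our regions must fill space and serve all level sets together. We also use a lemma of Akopyan and Karasev (2012) and, only for Theorem 2(c), the slicing theorem of Klartag and Lehec (2025).

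## 3. Problem and Model Definition

Let $d\ge2$. The input $x\in\Omega=[0,1]^d$ has a continuous positive density $p$, and the output is $y=\beta(x)+\epsilon$. The noise $\epsilon$ is independent of $x$, with zero mean and variance $\sigma_\epsilon^2$. We assume that $\beta$ is $C^2$ on a closed cube $\Omega^+$ whose interior contains $\Omega$. This is one more derivative than Dar (2025) requires.

A *segmentation* $\Gamma$ of a convex body is a finite family of convex bodies with disjoint interiors whose union is that body. We write $\#\Gamma$ for the number of regions and $|A|$ for the volume of $A$. With optimal expert constants, the test error is $\sigma_\epsilon^2+D(\Gamma)$, where

$$
D(\Gamma)=\sum_{A\in\Gamma}\min_{c\in\mathbb R}\int_A(\beta-c)^2\,p\,dx .
$$

For a function $g$, we also use the unweighted errors

$$
\operatorname{err}(g,A)=\min_c\int_A(g-c)^2dx,\qquad \operatorname{err}(g,\Gamma)=\sum_{A\in\Gamma}\operatorname{err}(g,A).
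$$

We consider two routing classes $\mathsf r$:

- The class $\mathsf{cvx}$ contains all segmentations.
- The class $\mathsf{lin}$ contains the segmentations generated by a linear top-1 router. Their regions are the sets $\{x: g_i(x)=\max_j g_j(x)\}$ of positive volume, for distinct affine scores $g_i$.

Let $\mathcal H^{\mathsf r}_{m,d}$ be the corresponding class of predictors on $\Omega$ with at most $m$ constant experts. Its approximation error is

$$
\mathcal E_{\sf app}(\mathcal H^{\mathsf r}_{m,d})=\sigma_\epsilon^2+D_m^{\mathsf r},\qquad D_m^{\mathsf r}=\inf\{D(\Gamma):\Gamma\in\mathsf r,\ \#\Gamma\le m\}.
$$

Both classes are contained in the class of Dar (2025), which allows arbitrary connected regions. Our upper bounds therefore apply to that class as well. Our lower bounds use convexity, which prevents the router from simply evaluating $\beta$ and sorting the inputs by its value.

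Throughout, $s=4/(d+1)$ and $\square_\ell=[-\ell/2,\ell/2]^d$. The volume of the unit ball in $\mathbb R^j$ is $\omega_j$.

## 4. Approximation Error of MoE with Optimized Region Shapes

### 4.1 Level-Set Curvature and the Shape Constants

Define

$$
B(x)=\left|\det\begin{pmatrix}\nabla^2\beta(x)&\nabla\beta(x)\\ \nabla\beta(x)^T&0\end{pmatrix}\right| .
$$

Then $B=\|\nabla\beta\|^{d+1}|K|$ where $\nabla\beta\neq0$, and $B=0$ elsewhere. If $B(x)>0$, the Hessian restricted to $\nabla\beta(x)^\perp$ is nondegenerate. Let $k(x)$ be the smaller of its numbers of positive and negative eigenvalues.

We call $\beta$ *saddle-free* if $k(x)=0$ at every $x\in\Omega$ with $B(x)>0$. **Every function is saddle-free when $d=2$.** Quasiconvex and quasiconcave functions are saddle-free in all dimensions.

For $0\le k\le(d-1)/2$ and $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, define the model functions

$$
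f_k(u,t)=t+q_k(u),\qquad q_k(u)=\frac12\sum_{j>k}u_j^2-\frac12\sum_{j\le k}u_j^2 .
$$

The *shape constants* are

$$
\kappa^{\mathsf r}_{d,k}=\inf\big\{(\#\Gamma)^s\operatorname{err}(f_k,\Gamma):\ \Gamma\in\mathsf r\text{ is a segmentation of }\square_1\big\}. \tag{3}
$$

Set $w^{\mathsf r}(x)=\kappa^{\mathsf r}_{d,k(x)}\,p(x)B(x)^{s/2}$, with value zero where $B=0$. This function is continuous, because $k$ is locally constant on $\{B>0\}$. Finally, let

$$
Z^{\mathsf r}=\left(\int_\Omega (w^{\mathsf r})^{\frac1{1+s}}\right)^{1+s},\qquad G=\left(\int_\Omega \big(pB^{s/2}\big)^{\frac1{1+s}}\right)^{1+s}.
$$

For saddle-free functions, $Z^{\mathsf r}=\kappa^{\mathsf r}_{d,0}\,G$.

### 4.2 The Exact Error and the Optimal Expert Segment Density

The second-order Taylor remainder of $\beta$ at scale $\delta$ is controlled by

$$
\rho(\delta)=\delta^2\Big(\delta+\sup_{x,x'\in\Omega^+,\ \|x-x'\|\le\delta}\|\nabla^2\beta(x)-\nabla^2\beta(x')\|\Big).
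$$

Note that $\rho(\delta)=o(\delta^2)$ and $\rho(T\delta)\le(T+1)^3\rho(\delta)$.

A sequence of segmentations $\Gamma_m$ is *fine* if its largest region diameter $\delta_m$ satisfies $\rho(\delta_m)^2=o(m^{-s})$. The condition $\delta_m=O(m^{-1/(d+1)})$ always suffices. For $\beta\in C^3$, the condition $\delta_m=o(m^{-2/(3d+3)})$ suffices. Sequences of segmentations of $\Omega$ are always assumed to satisfy $\#\Gamma_m\le m$.

**Theorem 1.** *Let $\mathsf r\in\{\mathsf{lin},\mathsf{cvx}\}$.*

*(a) For every $\beta$, there is a fine sequence in $\mathsf r$ with $m^sD(\Gamma_m)\to Z^{\mathsf r}$. Every fine sequence in $\mathsf r$ satisfies $\liminf m^sD(\Gamma_m)\ge Z^{\mathsf r}$.*

*(b) If $\beta$ is saddle-free, then, with no condition on the regions,*

$$
\lim_{m\to\infty}m^{s}\Big(\mathcal E_{\sf app}(\mathcal H^{\sf lin}_{m,d})-\sigma_\epsilon^2\Big)=\kappa^{\sf lin}_{d,0}\,G .
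$$

*(c) Suppose that $B\not\equiv0$ on $\Omega$, and let $\Gamma_m\in\mathsf r$ satisfy $m^sD(\Gamma_m)\to Z^{\mathsf r}$. Assume either that the sequence is fine, or that $\mathsf r=\mathsf{lin}$ and $\beta$ is saddle-free. Let $x_A$ be the centroid of $A$. Then $\frac1m\sum_{A\in\Gamma_m}\delta_{x_A}$ converges weakly to the probability measure with density*

$$
\lambda^{\sf opt}(x)=\frac{w^{\mathsf r}(x)^{\frac{d+1}{d+5}}}{\int_\Omega (w^{\mathsf r})^{\frac{d+1}{d+5}}}.
$$

The proof is in Appendix B. Part (b) is formula (2). For two-dimensional inputs, the excess error has order $m^{-4/3}$ unless all level curves are straight, and

$$
\lambda^{\sf opt}\propto p^{3/7}\,\|\nabla\beta\|^{6/7}\,|K|^{2/7}.
$$

In comparison, (1) has order $m^{-1}$ and leads to the density $p^{1/2}\|\nabla\beta\|$, up to normalization. Once shapes are optimized, an area with straight level curves receives a vanishing fraction of the experts, however steep $\beta$ is there.

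### 4.3 Bounds on the Shape Constants

Let $\alpha=(d+1)/2$. The paraboloid cap $\{t\ge0,\ f_0\le1\}$ has volume $v_d=2^\alpha\omega_{d-1}/(d+1)$. For $U$ uniform on $[0,1]$ and $E$ exponential with mean one, define

$$
\underline\kappa_d=v_d^{-s}\operatorname{Var}(U^{1/\alpha})=\frac{\alpha\,v_d^{-s}}{(\alpha+1)^2(\alpha+2)},\qquad \overline\kappa_d=v_d^{-s}\operatorname{Var}(E^{1/\alpha}).
$$

**Theorem 2.**

*(a) Every convex body $A\subset\mathbb R^d$ satisfies*

$$
\operatorname{err}(f_0,A)\ge\underline\kappa_d\,|A|^{1+s}, \tag{4}
$$

*with equality for the paraboloid cap. Moreover,*

$$
\underline\kappa_d\le\kappa^{\sf cvx}_{d,0}\le\kappa^{\sf lin}_{d,0}\le\overline\kappa_d .
$$

*As $d\to\infty$, the outer bounds tend to $(2\pi e)^{-2}$ and $\frac{\pi^2}{6}(2\pi e)^{-2}$, respectively.*

*(b) In the plane, $0.0294<\kappa^{\sf cvx}_{2,0}\le\kappa^{\sf lin}_{2,0}<0.0329$.*

*(c) There are absolute constants $c,C>0$ such that $c\le\kappa^{\sf cvx}_{d,k}\le\kappa^{\sf lin}_{d,k}\le C$ for all $d$ and $k$.*

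The proof is in Appendix C. The planar upper bound comes from a tiling by interlocking trapezoids. By part (c), $Z^{\mathsf r}$ equals the explicit integral $G$ up to an absolute factor, in every dimension.

### 4.4 Convex Regions without the Fineness Condition

**Theorem 3.**

*(a) For either routing class, $D_m^{\mathsf r}=o(m^{-s})$ if and only if $B\equiv0$ on $\Omega$. Otherwise $D_m^{\mathsf r}=\Theta(m^{-s})$.*

*(b) If $\beta$ is saddle-free, then $\liminf m^sD_m^{\sf cvx}\ge\underline\kappa_d\,G$.*

*(c) For every $\beta$, any sequence whose largest region diameter tends to zero satisfies $\liminf m^sD(\Gamma_m)\ge c_dG$, where $c_d>0$ depends only on $d$.*

*(d) For every $d\ge3$ and $\varepsilon>0$, there are smooth $\beta$ and $p$ with $\limsup m^sD_m^{\sf lin}<\varepsilon Z^{\sf cvx}$.*

The proof is in Appendix D. Combining the three theorems gives an explicit statement for every $C^2$ function of two variables and completely unrestricted convex regions:

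$$
0.0294\,G\le\liminf_{m\to\infty} m^{4/3}D_m^{\sf cvx}\le\limsup_{m\to\infty} m^{4/3}D_m^{\sf cvx}\le0.0329\,G .
$$

Part (d) shows that neither the fineness condition in Theorem 1(a) nor the saddle-free condition in Theorem 1(b) can simply be deleted. A saddle-shaped level set may contain line segments, and a region can follow such a segment across the whole input space.

## 5. Learning the Router and the Constant Experts

Suppose that $\beta$ and $p$ are unknown and that $n$ independent examples are given. Divide $\Omega$ into $J=\lceil n^{1/(d+4)}\rceil^d$ equal cubes. Let $\widetilde\beta$ be the piecewise-affine least-squares fit on this grid, and let $\widetilde p$ be the histogram density estimate. Choose $\widehat\beta\in\mathcal H^{\sf lin}_{m,d}$ that minimizes $\int(\widehat\beta-\widetilde\beta)^2\,\widetilde p$ to within $1/n$.

**Corollary 4.** *For any sequence $m=m_n$,*

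$$
\sqrt{\mathcal E_{\sf test}(\widehat\beta)-\sigma_\epsilon^2}\le(1+o_P(1))\sqrt{D_m^{\sf lin}}+O_P\big(n^{-2/(d+4)}\big).
$$

*In particular, if $\beta$ is saddle-free, $m\to\infty$ and $m=o(n^{(d+1)/(d+4)})$, then $m^s(\mathcal E_{\sf test}(\widehat\beta)-\sigma_\epsilon^2)\to\kappa^{\sf lin}_{d,0}G$ in probability.*

The proof, a standard plug-in argument, is in Appendix E. With $m$ of order $n^{(d+1)/(d+4)}$, the excess error is $O_P(n^{-4/(d+4)})$ for every $\beta$. This is the classical optimal rate for twice-differentiable regression (Stone, 1982). We make no claim about the computational cost of finding $\widehat\beta$.

## 6. Conclusion

When the shapes of the routing regions are optimized, the high-rate error of constant experts and their optimal density are governed by the curvature of the level sets. For linear top-1 routers, we obtained the exact asymptotic error for all saddle-free $C^2$ functions, including every $C^2$ function of two variables.

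Three questions remain open. We do not know closed forms for the shape constants, or whether the two routing classes have the same constants. Outside Theorem 1(b), we also have not determined the limit of $m^sD_m^{\mathsf r}$ when $B\not\equiv0$. Theorem 3(d) shows that, with saddles, it cannot always be $Z^{\mathsf r}$.

## Appendix A. Auxiliary Results

Extend $p$ to a continuous positive function on $\Omega^+$. We omit the superscript $\mathsf r$ when the class is fixed. Constants $c,C>0$ may change from line to line, and $c_d,C_d$ depend only on $d$. We write $\operatorname{osc}_A g=\max_Ag-\min_Ag$. The restriction $\Gamma|_Q$ consists of the sets $A\cap Q$, $A\in\Gamma$, that have positive volume.

We repeatedly use Jensen's inequality in the form

$$
\sum_i a_i^{1+s}N_i^{-s}\ge\Big(\sum_i a_i\Big)^{1+s}\Big(\sum_iN_i\Big)^{-s}\qquad(a_i,N_i>0). \tag{5}
$$

### A.1 Hierarchical Routers

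A segmentation is *hierarchical* if it arises from a single region by finitely many steps, each replacing a region by a $\mathsf{lin}$ segmentation of that region. The next lemma is due to Akopyan and Karasev (2012, Lemma 3.5). We include its short proof.

**Lemma 5.** *Every hierarchical segmentation is a limit of $\mathsf{lin}$ segmentations with the same number of regions. The errors and the region diameters converge.*

*Proof.* Pad the routing tree with single-child nodes so that all leaves have equal depth. Give leaf $i$ the score $\sum_j\eta^jg_{i,j}$, where $g_{i,j}$ is the score of its ancestor at depth $j$.

Fix an input that is not a tie at any node. Its own leaf beats any other leaf at the first depth where their paths differ. Hence its own leaf has the largest score for all small $\eta>0$. The indicators of the regions therefore converge almost everywhere as $\eta\to0$. This gives convergence of the errors. It also gives convergence of the diameters, since convergence in measure of convex bodies to a convex body implies Hausdorff convergence. ∎

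Call a segmentation *admissible* if it is hierarchical, when $\mathsf r=\mathsf{lin}$, or arbitrary, when $\mathsf r=\mathsf{cvx}$. By Lemma 5, the infimum in (3) may be taken over admissible segmentations.

Admissibility is preserved by restriction to a convex body, by hyperplane cuts, and by admissibly segmenting each region. It is also preserved by invertible projective maps $\Phi$ whose affine denominator $g_0$ is positive on the body. Indeed, the functions $g_0\cdot(g_i\circ\Phi)$ are affine and are ordered in the same way as the functions $g_i\circ\Phi$.

### A.2 The Error of a Single Region

Define $\operatorname{size}(A)=\big(\operatorname{diam}(A)^2+\operatorname{osc}_A\beta\big)^{1/2}$.

**Lemma 6.** *Let $z\in\Omega$ with $B(z)>0$. For every sufficiently small closed ball $W$ centered at $z$ and every convex body $A\subset W$:*

*(i) $\operatorname{err}(\beta,A)\ge c_d\,B(z)^{s/2}|A|^{1+s}$.*

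*(ii) If $k(z)=0$, then $|A|\operatorname{size}(A)^4\le C\operatorname{err}(\beta,A)$, with $C$ independent of $A$.*

*Proof.* Put $\tau^2=\operatorname{err}(\beta,A)/|A|$. By John's ellipsoid theorem, there is a box $A'$ such that $A$ lies between its concentric dilates by $3$ and by $3d^{3/2}$. Let its orthonormal axes be $e_1,\dots,e_d$ and its half-sides $a_1\ge\dots\ge a_d$.

Average the first difference of $\beta$ with step $a_ie_i$ over base points in $A'$. Do the same for the second difference with steps $a_ie_i$ and $a_je_j$. The averages equal $a_ib_i$ and $a_ia_jH_{ij}$, where $b_i$ and $H_{ij}$ are weighted averages of $\partial_{e_i}\beta$ and $\partial_{e_i}\partial_{e_j}\beta$ over $A$.

These differences annihilate constants and involve only points of $A$. Since $|A'|\ge c_d|A|$, the Cauchy–Schwarz inequality gives

$$
a_i|b_i|\le C_d\tau,\qquad a_ia_j|H_{ij}|\le C_d\tau . \tag{6}
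$$

For small $W$, the bordered matrix formed from $H$ and $b$ has determinant at least $B(z)/2$ in absolute value, uniformly over the orthonormal axes. Multiply its $i$th row and column by $a_i$ for each $i\le d$. Then (6) gives $B(z)\prod_ia_i^2\le C_d\tau^{d+1}$, which proves (i).

If $k(z)=0$, there is no unit vector $e$ with $\partial_e\beta(z)=\partial_e^2\beta(z)=0$. By compactness, $|b_1|+|H_{11}|\ge c$ for small $W$. As $a_1\le1$, (6) gives $a_1^2\le C\tau$. Moreover, $|\partial_{e_i}\beta|\le|b_i|+Ca_1$ on $A$, so

$$
\operatorname{osc}_A\beta\le C\sum_ia_i(|b_i|+a_1)\le C\tau .
$$

Thus $\operatorname{size}(A)^2\le C\tau$, which proves (ii). ∎

Applying (i) to $f_k$ near the origin and using (5) shows that all the constants (3) are positive.

### A.3 The Model Problem

For $a\in\mathbb R^{d-1}$, $b\in\mathbb R$ and $r>0$, define

$$
S_{a,b,r}(u,t)=\big(a+ru,\ b+r^2t-r\nabla q_k(a)^Tu\big). \tag{7}
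$$

This affine map has determinant $r^{d+1}$, and $f_k\circ S_{a,b,r}=r^2f_k+\text{const}$.

**Lemma 7.** *Let $0<\ell\le1$.*

*(i) Every admissible segmentation $\Gamma$ of $\square_\ell$ satisfies $\operatorname{err}(f_k,\Gamma)\ge\kappa_{d,k}\,\ell^{d(1+s)}(\#\Gamma)^{-s}$.*

*(ii) For every $\eta>0$ there is $C$, independent of $\ell$, with the following property. For each integer $N\ge C/\ell$, some admissible segmentation of $\square_\ell$ with at most $N$ regions has error at most $(1+\eta)^{2+s}\kappa_{d,k}\,\ell^{d(1+s)}N^{-s}$.*

*Proof.* Let $\Gamma$ be an admissible segmentation of $\square_{\ell_1}$, and let $\ell_1,\ell_2,r\le1$. The sets $S_{a,b,r}(\square_{\ell_1})$, with $a\in r\ell_1\mathbb Z^{d-1}$ and $b\in r^2\ell_1\mathbb Z$, tile $\mathbb R^d$. They are obtained by cutting space into columns and then each column into slabs.

The tiles that meet $\square_{\ell_2}$ have diameter at most $C_dr$. Copy $\Gamma$ into these tiles and restrict to $\square_{\ell_2}$. Counting tiles by volume, we obtain an admissible segmentation $\Gamma'$ with

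$$
\#\Gamma'\le\frac{(\ell_2+C_dr)^d}{r^{d+1}\ell_1^d}\,\#\Gamma,\qquad \operatorname{err}(f_k,\Gamma')\le\frac{(\ell_2+C_dr)^d}{\ell_1^d}\,r^4\operatorname{err}(f_k,\Gamma).
$$

For (i), take $\ell_1=\ell$ and $\ell_2=1$, apply (3) to $\Gamma'$, and let $r\to0$.

For (ii), take $\ell_1=1$ and $\ell_2=\ell$. Choose $\Gamma$ within a factor $1+\eta$ of the infimum (3), and set $r^{d+1}=(1+\eta)\ell^d\#\Gamma/N$. Then $(r/\ell)^{d+1}=(1+\eta)\#\Gamma/(N\ell)$. When $N\ell$ is large, we have $(\ell+C_dr)^d\le(1+\eta)\ell^d$, and both required bounds follow. ∎

### A.4 Reduction to the Model Problem

**Lemma 8.** *Let $z\in\Omega$ with $B(z)>0$, and let $\varepsilon>0$. There are an open neighborhood $W$ of $z$, an invertible matrix $L$, and constants $C,\ell_0$ such that every block $Q=z'+L\square_\ell$, with $z'\in W$ and $\ell\le\ell_0$, has the following properties.*

*(i) Every admissible segmentation $\Gamma$ of $Q$ satisfies*

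$$
D(\Gamma)\ge(1-\varepsilon)\,w(z)|Q|^{1+s}(\#\Gamma)^{-s}-C|Q|\rho(\ell)^2 .
$$

*(ii) For every integer $N\ge C/\ell$, some admissible segmentation $\Gamma$ of $Q$ with at most $N$ regions satisfies*

$$
D(\Gamma)\le(1+\varepsilon)\,w(z)|Q|^{1+s}N^{-s}+C|Q|\rho(\ell)^2 .
$$

*Proof.* Put $k=k(z)$. After replacing $\beta$ by $-\beta$ if necessary, the Hessian on $\nabla\beta(z)^\perp$ has $k$ negative eigenvalues.

For $z'$ near $z$, choose a basis of $\nabla\beta(z')^\perp$ in which the Hessian form is $2q_k$. The Gram–Schmidt process for this form lets us do so continuously in $z'$. Append the vector $\nabla\beta(z')/\|\nabla\beta(z')\|^2$ to obtain a matrix $L_{z'}$. For $v=(u,t)$, Taylor's theorem gives

$$
\beta(z'+L_{z'}v)=\beta(z')+f_k(v)+t\,b_{z'}^Tv+O(\rho(\|v\|)),
$$

with bounded vectors $b_{z'}$. Comparing bordered determinants at $v=0$ gives $|\det L_{z'}|=B(z')^{-1/2}$.

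We remove the mixed term by the projective map

$$
\Phi_{z'}(v)=z'+\frac{L_{z'}v}{1+b_{z'}^Tv}.
$$

Substituting $v/(1+b^Tv)$ for $v$ changes $t+t\,b^Tv$ into $t(1+2b^Tv)/(1+b^Tv)^2=t+O(\|v\|^3)$. It changes $q_k(u)$ by $O(\|v\|^3)$. Hence, uniformly for $z'$ near $z$ and small $v$,

$$
|\beta(\Phi_{z'}(v))-\beta(z')-f_k(v)|\le C\rho(\|v\|). \tag{8}
$$

Let $L=L_z$ and fix $\eta\in(0,1)$. For small $W$ and $\ell_0$,

$$
\Phi_{z'}(\square_{(1-\eta)\ell})\subset Q\subset\Phi_{z'}(\square_{(1+\eta)\ell}).
$$

Also, on $\square_{2\ell}$, the product of $p\circ\Phi_{z'}$ and the absolute Jacobian determinant of $\Phi_{z'}$ is within a factor $1\pm\eta$ of $p(z)B(z)^{-1/2}$.

For (i), restrict $\Gamma$ to the inner set, pull it back, and apply Lemma 7(i). For (ii), map the segmentation of Lemma 7(ii) onto the outer set and restrict it to $Q$. In both cases, we handle the remainder in (8) by

$$
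(1-\eta)a^2-\eta^{-1}b^2\le(a+b)^2\le(1+\eta)a^2+2\eta^{-1}b^2 .
$$

Finally, $|Q|=B(z)^{-1/2}\ell^d$, so $\kappa_{d,k}\,p(z)B(z)^{-1/2}\ell^{d(1+s)}=w(z)|Q|^{1+s}$. Taking $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Upper Bound

We first prove a local statement. For every $z\in\Omega$ and $\varepsilon>0$, there is an open neighborhood $W_z$ such that each closed cube $R\subset W_z$ has admissible segmentations $\Gamma_N$ with at most $N$ regions, diameters $O(N^{-1/(d+1)})$, and

$$
\limsup_{N\to\infty}N^sD(\Gamma_N)\le(w(z)+\varepsilon)|R|^{1+s}. \tag{9}
$$

*Case $B(z)>0$.* Apply Lemma 8 with $\varepsilon/w(z)$ in place of $\varepsilon$. Cover $R$ by a grid of its blocks, with $\ell=TN^{-1/(d+1)}$. The number of blocks that meet $R$ is $M=(1+o(1))|R|/|Q|$. Give each block $\lfloor N/M\rfloor$ experts.

For a sufficiently large fixed $T$, this number exceeds $C/\ell$. Sum the bounds of Lemma 8(ii) and restrict to $R$. Since $\rho(\ell)^2=o(N^{-s})$, this gives (9).

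*Case $B(z)=0$.* There is $b>0$ such that, for every $a>0$, some box $P$ of unit volume centered at the origin satisfies

$$
|\nabla\beta(z)^Tv|<a,\qquad|v^T\nabla^2\beta(z)v|<b\qquad(v\in P). \tag{10}
$$

If $\nabla\beta(z)=0$, take a cube. Otherwise, the Hessian restricted to $\nabla\beta(z)^\perp$ has a kernel vector. Take a box with side $T$ along this vector, side $1/T$ along the gradient, and all other sides equal to one. As $T\to\infty$, the first expression in (10) tends to zero uniformly on $P$ and the second stays bounded.

The inequalities (10) persist in a neighborhood $W_z$. Cover $R$ by a grid of $M$ translates of $\ell P$, where $\ell=\gamma(|R|/N)^{1/(d+1)}$. Cut each translate into

$$
J=\lfloor N/M\rfloor=(1+o(1))\gamma^{d+1}/\ell
$$

slabs of equal width, orthogonal to the gradient at its center. If that gradient is zero, leave it uncut. On each piece,

$$
\operatorname{osc}\beta\le\frac{2a\ell}{J}+b\ell^2=(1+o(1))\big(2a\gamma^{1-d}+b\gamma^2\big)\Big(\frac{|R|}{N}\Big)^{s/2}.
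$$

Choosing first $\gamma$ and then $a$ sufficiently small proves (9).

*Combining the local constructions.* Shrink each $W_z$ so that $w(z)\le w+\varepsilon$ on $W_z\cap\Omega$. By compactness, $\Omega$ has a finite grid of cubes $R_j$ with $R_j\subset W_{z_j}$ for some points $z_j$. Allocate the $m$ experts in proportion to $(w(z_j)+\varepsilon)^{1/(1+s)}|R_j|$, rounding down. By (9), this gives a fine admissible sequence with

$$
\limsup m^sD(\Gamma_m)\le\left(\int_\Omega(w+2\varepsilon)^{\frac1{1+s}}\right)^{1+s}.
$$

Let $\varepsilon$ tend to zero sufficiently slowly with $m$. The resulting diagonal sequence is fine and satisfies $\limsup m^sD(\Gamma_m)\le Z$. For $\mathsf r=\mathsf{lin}$, Lemma 5 replaces it by a sequence in $\mathsf{lin}$ with the same two properties.

### B.2 The Lower Bound for Fine Sequences

Take any subsequence along which $m^sD(\Gamma_m)$ has a finite limit. Let $\beta_m$ be the optimal predictor on $\Gamma_m$, and define measures on $\Omega$ by

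$$
\Lambda_m=\frac1m\sum_{A\in\Gamma_m}\delta_{x_A},\qquad d\nu_m=m^s(\beta-\beta_m)^2p\,dx .
$$

Along a further subsequence they converge weakly to measures $\Lambda$ and $\nu$. Here $\Lambda(\Omega)\le1$ and $\nu(\Omega)=\lim m^sD(\Gamma_m)$.

Fix an interior point $z$ with $B(z)>0$, and fix $\varepsilon\in(0,1)$. We will prove that all sufficiently small closed cubes $R$ centered at $z$ satisfy

$$
\nu(R)\ge(1-\varepsilon)\,w(z)\,|R|^{1+s}\Lambda(R)^{-s}. \tag{11}
$$

We use two consequences of weak convergence. First, $\limsup m^sD(\Gamma_m|_R)\le\nu(R)$. Second, for any $\delta_m\to0$, at most $m(\Lambda(R)+o(1))$ regions of diameter at most $\delta_m$ meet $R$.

Let $R$ lie in the neighborhood of Lemma 8. Let $\Gamma'_m$ be any fine sequence of admissible segmentations of $R$ with $\limsup\#\Gamma'_m/m\le\theta$. We claim that

$$
\liminf m^sD(\Gamma'_m)\ge(1-\varepsilon)\,w(z)|R|^{1+s}\theta^{-s}. \tag{12}
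$$

Let $\delta_m$ be the largest region diameter of $\Gamma_m'$. Consider a uniformly shifted grid of the blocks of Lemma 8, with $\ell=T\delta_m$. Each region meets at most $(1+C/T)^d$ blocks in expectation. Hence some shift satisfies

$$
\sum_{Q\subset R}\#(\Gamma'_m|_Q)\le(1+C/T)^d\,\#\Gamma'_m .
$$

The blocks contained in $R$ have total volume $|R|-o(1)$, and $D(\Gamma'_m)\ge\sum_{Q\subset R}D(\Gamma'_m|_Q)$. Apply Lemma 8(i) to each block and then use (5). The total remainder is at most $C\rho(T\delta_m)^2=o(m^{-s})$. Letting $m\to\infty$ and then $T\to\infty$ proves (12).

If $\Gamma_m$ is fine, take $\Gamma_m'=\Gamma_m|_R$ and $\theta=\Lambda(R)$ to obtain (11).

### B.3 Removing the Fineness Condition for Linear Routers

Now let $\Gamma_m\in\mathsf{lin}$ be arbitrary and let $\beta$ be saddle-free. We prove (11) by turning $\Gamma_m|_R$ into a fine sequence at negligible cost.

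Let $W\subset\Omega$ be a ball from Lemma 6, and take $R$ in its interior. Put $h=m^{-1/(d+1)}$, so that $h^4=m^{-s}$. Let $V(t)$ be the total volume of the regions of $\Gamma_m|_W$ whose size exceeds $t$. By Lemma 6(ii),

$$
\int_0^\infty4t^3V(t)\,dt=\sum_{A\in\Gamma_m|_W}|A|\operatorname{size}(A)^4\le CD(\Gamma_m)\le Ch^4 . \tag{13}
$$

Fix $M,T>1$. The constants below do not depend on them. By (13), there is $\delta\in[h,Mh]$ with

$$
\delta^4V(\delta)\le Ch^4/\ln M . \tag{14}
$$

Call a region of $\Gamma_m|_W$ *short* if its size is at most $\delta$. For large $m$, a short region that meets $R$ does not reach $\partial W$. By convexity, it is then an entire region of $\Gamma_m$. Thus at most $m(\Lambda(R)+o(1))$ short regions meet $R$.

*Cutting.* Put $\ell=T\delta$ and cut $R$ by a uniformly shifted grid of cubes of side $\ell$. Cut the grid cube with center $z'$ further by the hyperplanes

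$$
\nabla\beta(z')^Tx\in\ell^2(\mathbb Z+\xi),
$$

where $\xi$ is an independent uniform variable on $[0,1]$. Call the resulting pieces of $R$ *bricks*. There are at most $C\ell^{-d-1}\le Cm/T$ bricks, and $\beta$ oscillates by at most $C\ell^2$ on each of them.

On the part of a short region inside this grid cube, the function $\nabla\beta(z')^Tx$ oscillates by at most $\delta^2+C\ell\delta\le C\ell^2/T$. A short region therefore meets at most $(1+1/T)^d(1+C/T)$ bricks in expectation. Fix shifts for which the total number of these incidences is at most its expectation.

*Rerouting.* In each brick, keep only the scores of the short regions that meet it in positive volume, and route by the largest remaining score. If no score remains, leave the brick as one region. This defines a hierarchical segmentation $\Gamma'_m$ of $R$. Its diameters are $O(h)$, so the sequence is fine, and

$$
\limsup\#\Gamma_m'/m\le\Lambda(R)+C/T .
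$$

Deleting scores does not change the winner at a point of a short region. On each new region, use the optimal constant of the short piece that it contains. On a brick left as one region, use any value of $\beta$ there. Each of these constants is within $C\ell^2$ of $\beta$ throughout its brick. By (14),

$$
D(\Gamma_m')\le D(\Gamma_m|_R)+C\ell^4V(\delta)\le D(\Gamma_m|_R)+\frac{CT^4}{\ln M}\,m^{-s}.
$$

Apply (12), let $M\to\infty$, and then let $T\to\infty$. This proves (11).

### B.4 The Optimal Density

Let $\lambda$ be the density of the absolutely continuous part of $\Lambda$. Divide (11) by $|R|$, shrink $R$ to $z$, and let $\varepsilon\to0$. By the differentiation theorem for measures, the absolutely continuous part of $\nu$ has density at least $w\lambda^{-s}$ almost everywhere on $\{w>0\}$. In particular, $\lambda>0$ almost everywhere on this set.

If $w\equiv0$, the lower bound is trivial. Otherwise, Hölder's inequality gives

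$$
\nu(\Omega)\ge\int_{\{w>0\}}w\lambda^{-s}\ge Z\left(\int_{\{w>0\}}\lambda\right)^{-s}\ge Z. \tag{15}
$$

Together with Section B.1, this proves (a) and (b).

Under the hypotheses of (c), equality holds throughout (15). Hence $\lambda$ has integral one over $\{w>0\}$ and is proportional to $w^{1/(1+s)}$ there. Since $\Lambda(\Omega)\le1$, we get $d\Lambda=\lambda^{\sf opt}dx$. Every subsequential limit of $\Lambda_m$ is this measure, which proves (c). ∎

## Appendix C. Proof of Theorem 2

### C.1 The Paraboloid Cap Is the Best Single Region

By (7) with $r=1$, we may assume that $f_0$ attains its minimum over $A$ at the origin. First-order optimality then gives $A\subset\{t\ge0\}$. For $y>0$, define

$$
F(y)=|A\cap\{f_0\le y\}|,\qquad A_y=\{u:(u,\,y-\|u\|^2/2)\in A\}.
$$

The coordinates $(u,f_0)$ preserve volume, so $F$ is Lipschitz and $F'(y)=|A_y|$ almost everywhere. Write $|A_y|=\omega_{d-1}r^{d-1}$. Since $A_y\subset\{\|u\|^2\le2y\}$, we have $y\ge r^2/2$.

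The convex set $A\cap\{f_0\le y\}$ contains the points $\xi\,(u,\,y-\|u\|^2/2)$ for $0<\xi\le1$ and $u\in A_y$. This parametrization is injective, with absolute Jacobian determinant $\xi^{d-1}(y+\|u\|^2/2)$. A centered ball minimizes $\int\|u\|^2du$ among sets of a given volume. Therefore

$$
F(y)\ge\frac1d\int_{A_y}\Big(y+\frac{\|u\|^2}{2}\Big)du\ge\frac{|A_y|\,r^2}{2d}\Big(1+\frac{d-1}{d+1}\Big)=v_d\Big(\frac{r^2}{2}\Big)^\alpha .
$$

As $F'(y)=\alpha v_d(r^2/2)^{\alpha-1}$, the function $\Psi=(F/v_d)^{1/\alpha}$ is 1-Lipschitz.

Let $X$ be uniform on $A$. Then $F(f_0(X))/|A|$ is uniform on $[0,1]$. A 1-Lipschitz map cannot increase variance, so

$$
\operatorname{Var}f_0(X)\ge\operatorname{Var}\Psi(f_0(X))=(|A|/v_d)^s\operatorname{Var}(U^{1/\alpha}).
$$

This is (4). For the cap, $\Psi(y)=y$ on $[0,1]$, so equality holds. Summing (4) over the regions and using (5) gives $\kappa^{\sf cvx}_{d,0}\ge\underline\kappa_d$.

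### C.2 Routing by Random Caps

Consider a list of pairs $(a_i,y_i)\in\mathbb R^{d-1}\times\mathbb R$. Route $(u,t)$ to the pair with the largest $y_i$ among those satisfying

$$
f_0(u,t)-\tfrac12\|u-a_i\|^2\ge y_i . \tag{16}
$$

Use one default expert if no pair qualifies. The left side of (16) is affine in $(u,t)$. Testing the pairs in order of decreasing $y_i$ therefore gives a hierarchical segmentation.

The compact set $\{(u,f_0(u,t)):(u,t)\in\square_1\}$ has volume one. Draw $N$ independent uniform pairs from its $\eta$-neighborhood $\mathcal N$. For a fixed input, let $Y=f_0-y_i$ for the selected pair, and let $Y=\infty$ if there is none. There is $y_0>0$, independent of the input and of $N$, such that

$$
\Pr[Y>y]=\big(1-v_dy^\alpha/|\mathcal N|\big)^N\qquad(0\le y\le y_0).
$$

Put $\gamma_N=(|\mathcal N|/(Nv_d))^{1/\alpha}$. Let expert $i$ predict $y_i+\gamma_N\mathbb E[E^{1/\alpha}]$, and let the default expert predict zero.

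The event $Y>y_0$ has exponentially small probability and bounded loss. Outside this event, $Y/\gamma_N$ converges in distribution to $E^{1/\alpha}$, and its tail is bounded by $\exp(-y^\alpha)$. Hence $N^s$ times the expected error tends to $|\mathcal N|^s\,\overline\kappa_d$. Letting $\eta\to0$ gives $\kappa^{\sf lin}_{d,0}\le\overline\kappa_d$.

As $d\to\infty$, Stirling's formula gives $v_d^{1/\alpha}\sim2\pi e/\alpha$. Also,

$$
\alpha^2\operatorname{Var}(U^{1/\alpha})\to1,\qquad\alpha^2\operatorname{Var}(E^{1/\alpha})\to\operatorname{Var}(\ln E)=\pi^2/6 .
$$

This completes the proof of (a).

### C.3 The Planar Bounds

The lower bound is $\underline\kappa_2=\frac{12}{175}(4\sqrt2/3)^{-4/3}=0.02943\ldots$

For the upper bound, fix $\gamma\in(0,1)$ and use the rule (16) with the lattice of pairs $(i,\gamma(j+i/2))$, $i,j\in\mathbb Z$. Up to its boundary, the region of the pair $(0,0)$ is the trapezoid

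$$
A=\{0\le t\le\gamma,\ |u|\le(1+\gamma)/2-t\}.
$$

Its sides come from the pairs $(0,0)$, $(0,\gamma)$ and $(\pm1,\gamma/2)$. Pairs with $|i|\ge2$ and nonnegative level do not qualify on $A$, because $t+iu\le|i|(1+\gamma)/2<i^2/2$ there.

The maps (7) with $r=1$ act as translations in the coordinates $(u,f_0)$. Hence all regions are images of $A$ under such maps.

The trapezoid has area $\gamma$. Direct integration shows that the first and second moments of $f_0-\gamma/2$ under the uniform distribution on $A$ are

$$
\frac1{24}-\frac{\gamma^2}{8}\qquad\text{and}\qquad\frac1{320}+\frac{5\gamma^2}{96}-\frac{\gamma^4}{192}.
$$

The variance is thus $\frac1{720}+\frac{\gamma^2}{16}-\frac{\gamma^4}{48}$.

Scale this tiling by $S_{0,0,r}$ and let $r\to0$. The tiles that meet $\square_1$ have diameter $O(r)$, so there are $(1+o(1))/(\gamma r^3)$ of them. The variance on each is multiplied by $r^4$. Consequently,

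$$
\kappa^{\sf lin}_{2,0}\le\gamma^{-4/3}\Big(\frac1{720}+\frac{\gamma^2}{16}-\frac{\gamma^4}{48}\Big).
$$

At $\gamma=0.216$, the right side is $0.03286\ldots$, which proves (b).

### C.4 Bounds Independent of the Dimension

In this subsection, $c$ and $C$ are absolute constants. Split $u=(u_-,u_+)$ according to the signs in $q_k$, and ignore an empty block.

*Upper bound.* For each block, of dimension $j$, draw $\lceil r^{-j}\rceil$ independent uniform sites in $[-\frac12,\frac12]^j$ and route to the nearest site. Nearest-site routing is linear. On the column of the selected sites $a=(a_-,a_+)$,

$$
f_k=\big[t+q_k(a)+\nabla q_k(a)^T(u-a)\big]+\tfrac12\|u_+-a_+\|^2-\tfrac12\|u_--a_-\|^2 .
$$

The affine function in brackets oscillates by at most $d$ on $\square_1$. Cut each column into $\lceil d/r^2\rceil$ slabs on which it oscillates by at most $r^2$. This uses at most $(d+o(1))r^{-d-1}$ regions.

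Let $\Delta$ be the distance from a fixed interior input to its nearest site in a block of dimension $j$. As $r\to0$, $\omega_j(\Delta/r)^j$ converges in distribution to $E$. The bound $\Pr[\Delta>ry]\le\exp(-(y/\sqrt j)^j)$ holds uniformly in the input, so the moments converge as well, also after integration over the input.

The limiting variance of $\Delta^2/r^2$ is $\omega_j^{-4/j}\operatorname{Var}(E^{2/j})$. It is at most $C$, because $\omega_j^{-2/j}\le j/4$ and $\operatorname{Var}(E^{2/j})\le C/j^2$. Absorbing the limiting means into the expert constants gives expected error at most $Cr^4$ for small $r$. Hence $\kappa^{\sf lin}_{d,k}\le Cd^s\le C$.

*Lower bound.* First let $P\subset\mathbb R^j$ be a convex body and let $g$ be affine. Suppose that $\|u\|^2/2+g(u)$ has standard deviation $\tau$ on $P$. The body $\{(u,t):u\in P,\ 0\le t-g(u)\le\tau\}$ has volume $\tau|P|$, and $f_0$ has variance $13\tau^2/12$ on it. Since $\inf_d\underline\kappa_d>0$, inequality (4) in dimension $j+1$ gives

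$$
|P|\le C^j\tau^{j/2}. \tag{17}
$$

Now let $X$ be uniform on a convex body $A\subset\mathbb R^d$, and put $\tau^2=\operatorname{Var}f_k(X)$. Simultaneous diagonalization gives a linear change of $u$ that preserves $q_k$ and makes the covariance of $u$ diagonal. Then subtract from $t$ its linear regression on $u$. These changes preserve volume, alter $f_k$ only by an affine function of $u$, and make the covariance of $X$ diagonal. Let its diagonal entries be $\sigma_i^2$.

The slicing theorem (Klartag and Lehec, 2025) states that $(\det\operatorname{Cov}X)^{1/2}\le C^d|A|$ for the uniform distribution on any convex body in $\mathbb R^d$. Thus $\prod_i\sigma_i\le C^d|A|$.

Write $H$ for differential entropy, and let $I$ run over the coordinate blocks $u_-$, $u_+$ and $t$. We have $H(X)=\ln|A|$ and $H(X_{I^c})\le\sum_{i\notin I}\ln(\sqrt{2\pi e}\,\sigma_i)$. Therefore

$$
\sum_IH(X_I\mid X_{I^c})=\sum_I\big(H(X)-H(X_{I^c})\big)\ge\ln|A|-Cd .
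$$

Each conditional entropy is the expected logarithm of the volume of a section of $A$. The variance of $f_k$ on that section has expectation at most $\tau^2$. By (17) and Jensen's inequality, a $u$-block of dimension $j$ contributes at most $Cj+\frac j2\ln\tau$. The $t$-block contributes at most $\ln(\sqrt{12}\,\tau)$.

It follows that $\ln|A|\le Cd+\frac{d+1}{2}\ln\tau$, that is, $\operatorname{err}(f_k,A)\ge c|A|^{1+s}$. Inequality (5) completes the proof of (c). ∎

## Appendix D. Proof of Theorem 3

*Part (a).* Theorem 1(a) gives $\limsup m^sD_m^{\mathsf r}\le Z^{\mathsf r}$, which is zero if $B\equiv0$. Otherwise, $B(z)>0$ at some interior point $z$. Restrict any segmentation to a ball $W\subset\Omega$ from Lemma 6. Lemma 6(i) and (5) then give $D_m^{\mathsf r}\ge cm^{-s}$.

*Part (b).* Use the measures of Section B.2. Inequality (13) holds for arbitrary convex regions. Define short regions as in Section B.3, now with $\delta=Mh$. They cover all but $C/M^4$ of the volume of $R$, and at most $m(\Lambda(R)+o(1))$ of them meet $R$.

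For each short piece $A'=A\cap R$, apply (8) at a point of $A'$, and apply (4) to the convex preimage of $A'$. The change of variables in Lemma 8 gives, for small $R$ and large $m$,

$$
\min_c\int_{A'}(\beta-c)^2p\ge(1-\varepsilon)\,\underline\kappa_d\,p(z)B(z)^{s/2}|A'|^{1+s}-C|A'|\rho(Mh)^2 .
$$

Sum using (5), let $m\to\infty$, and then let $M\to\infty$. This yields (11) with $w$ replaced by $\underline\kappa_d\,pB^{s/2}$. Section B.4 completes the argument.

*Part (c).* When the diameters tend to zero, $\#(\Gamma_m|_R)\le m(\Lambda(R)+o(1))$. Lemma 6(i) and (5) give (11) with $w$ replaced by $c_d\,pB^{s/2}$. Section B.4 applies again.

*Part (d).* Let $(r,\vartheta)$ be the polar coordinates of $(x_2+\eta,x_3+\eta)$, where $\eta>0$. Define

$$
\beta(x)=x_1+\vartheta+\frac12\sum_{j\ge4}x_j^2,\qquad p(x)=\frac{1}{L_\eta r^2},\qquad L_\eta=\int_\Omega r^{-2}dx .
$$

The Hessian of $\vartheta$ in $(x_2,x_3)$ has determinant $-r^{-4}$. Hence $B=r^{-4}$ and $k=1$ everywhere, and $Z^{\sf cvx}=\kappa^{\sf cvx}_{d,1}L_\eta^s$. This tends to infinity as $\eta\to0$.

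Now segment $\Omega$ by hyperplane cuts in three stages:

1. Divide the range $(0,\pi/2)$ of $\vartheta$ into $N^2$ equal intervals.
2. Divide the coordinates $x_4,\dots,x_d$ into cubes of side $1/N$.
3. On the cube with corner $a$, cut the range $[0,d]$ of $x_1+\sum_{j\ge4}a_jx_j$ into intervals of length $N^{-2}$.

There are at most $dN^{d+1}$ regions, and $\beta$ oscillates by at most $(d+3)N^{-2}$ on each. By Lemma 5,

$$
\limsup m^sD_m^{\sf lin}\le d^s(d+3)^2 .
$$

This bound is independent of $\eta$, so taking $\eta$ small proves (d). ∎

## Appendix E. Proof of Corollary 4

The expected number of examples in each grid cube has order $n/J\asymp n^{4/(d+4)}$. Rescale each cube to unit size and apply Bernstein's inequality to the entries of the Gram matrix of $1,x_1,\dots,x_d$. A union bound shows that the empirical and population norms of all piecewise-affine functions on the grid agree up to a factor $1+o_P(1)$. The same bound and the continuity of $p$ give $\sup|\widetilde p/p-1|=o_P(1)$.

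Let $\beta_J$ be the piecewise first-order Taylor approximation of $\beta$, so that $\|\beta-\beta_J\|_\infty=O(J^{-2/d})$. The function $\widetilde\beta-\beta_J$ is the empirical projection of $\beta-\beta_J$ plus noise onto a space of dimension at most $(d+1)J$. Conditionally on the inputs, its expected squared empirical norm is $O(J^{-4/d}+J/n)$. Hence

$$
\|\widetilde\beta-\beta\|_{L^2(p)}=O_P(n^{-2/(d+4)}).
$$

By the choice of $\widehat\beta$, the comparison of $\widetilde p$ with $p$, and the triangle inequality,

$$
\|\widehat\beta-\beta\|_{L^2(p)}\le(1+o_P(1))\Big(\sqrt{D_m^{\sf lin}}+2\|\widetilde\beta-\beta\|_{L^2(p)}+n^{-1/2}\Big).
$$

This proves the first assertion. The left side is always at least $\sqrt{D_m^{\sf lin}}$. If $m=o(n^{(d+1)/(d+4)})$, then $n^{-2/(d+4)}=o(m^{-s/2})$, and Theorem 1(b) gives the second assertion. ∎
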